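# STEPWISE REGRESSION WITHOUT EIGENVALUE CONDITIONS: NEARLY OPTIMAL RATES UNDER SUMMABLE PARTIAL CORRELATIONS

Claude

*Autonomous unpublished manuscript*

We study a forward–backward stepwise regression that enters up to $r$ variables at a time, in a linear model with $p$ regressors and $n$ i.i.d. sub-Gaussian observations. We assume that within every set of at most $n/\log p$ regressors, the absolute partial correlations of any one regressor with the others add up to at most a constant $M<r$. The covariance matrices of these sets must be nonsingular, but may be arbitrarily ill-conditioned. Fix any $\delta>0$, and suppose that there are $s$ relevant regressors, with $s^{1+\delta}$ at most a small multiple of $n/\log p$. We show that, with a sufficiently large constant in its penalty, the procedure has prediction error $O(\sigma^2s^{1+\delta}\log p/n)$. It selects exactly the relevant regressors if each makes a unique contribution of order at least $\sigma^2s^{\delta}\log p/n$. The proof rests on a new deterministic inequality: whatever $s$ of these regressors explain jointly, some $r$ of them explain a fraction of order $s^{-1-\delta}$, however large the constant $M$ is.

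## 1. Introduction

Suppose that responses are generated by

$$y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

with centered regressors, noise variance $\sigma^2$, and $p$ possibly much larger than $n$. Write $y(\mathbf x)=\boldsymbol\beta^\top\mathbf x$. We judge a predictor $\hat y$ by

$$\mathrm{CPE}=E\{(y(\mathbf x)-\hat y(\mathbf x))^2\mid \text{data}\},$$

where $\mathbf x$ is a new regressor vector. If only $s$ coefficients are nonzero, exhaustive search attains a CPE of order $\sigma^2s\log p/n$ for every Gaussian design. Guarantees for feasible methods, such as the Lasso [1] and forward–backward selection [19], usually require sparse or restricted eigenvalues to be bounded away from zero.

Ing and Lai [7] built their theory of stepwise regression on two requirements, imposed on all sets $J$ of moderate size and all $i\notin J$:

$$\lambda_{\min}(\boldsymbol\Gamma(J))\ge\lambda_0>0,\qquad \|\boldsymbol\Gamma^{-1}(J)\mathbf g_i(J)\|_1\le M_0. \tag{1.2}$$

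Here $\boldsymbol\Gamma(J)$ is the correlation matrix of the regressors in $J$, and $\mathbf g_i(J)$ lists their correlations with $x_i$. They obtained the rate $(\log p/n)^{1/2}$ for summable coefficients, and consistent selection along the greedy path. Their fixed-design bound uses only the $\ell_1$ requirement, but falls well short of $s\log p/n$ for small $s$. This raises the question of whether an $\ell_1$ condition can deliver the rate of exhaustive search with no eigenvalue bound.

We show that it can, up to a factor $s^{o(1)}$, when it is put in scale-free form. Let $\rho_{ij}(J)$ be the partial correlation of $x_i$ and $x_j$ given the remaining regressors in $J$. Our condition is

$$\sum_{j\in J\setminus\{i\}}|\rho_{ij}(J)|\le M\qquad\text{for all } i\in J,\ |J|\le K. \tag{1.3}$$

Condition (1.2) implies (1.3) with $M=M_0/\sqrt{\lambda_0}$. However, (1.3) also holds with a fixed $M$ for all nondegenerate Gaussian Markov chains, for equi-correlated regressors with correlation arbitrarily close to 1, and for repeatedly integrated Brownian motion observed at arbitrary sites. On a random walk design, the Lasso can need of order $\sqrt p$ observations to recover a noiseless signal with two nonzero coefficients [9].

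The closest earlier results exploit particular structures.

- Kelner, Koehler, Meka and Moitra [8] obtain the rate $\sigma^2(s\log p/n)^{1/2}$ when the regressors and the response are jointly walk-summable.
- Kelner, Koehler, Meka and Rohatgi [9] obtain optimal rates when the conditional independence graph is known and has bounded treewidth.
- The same authors enlarge the feature set to handle a few outlying eigenvalues of a known covariance matrix [10]. They also obtain the rate $\sigma^2(s^2+h)\log p/n$ for $h$ latent factors [11].

Condition (1.3) does not contain these classes. It involves no graph and no low-rank structure, and our procedure needs no knowledge of the covariance matrix beyond the constants in the assumptions.

Section 2 describes the procedure. Section 3 proves the main result, Theorem 3.1, which compares the variance explained by $s$ regressors with that explained by the best $r$ of them. A direct argument loses a factor of order $s^{1+M}$; the theorem reduces this to $s^{1+\delta}$ for every $M$ and every $\delta>0$. Section 4 deduces an oracle inequality and consistent model selection for sub-Gaussian data. Section 5 gives examples. It also shows that Theorem 3.1 fails if $r=M$, and fails if the $\ell_1$ bound (1.3) is relaxed to a bound on the spectral norm.

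## 2. Block stepwise regression and partial correlations

### 2.1. The procedure

Let $\mathrm{RSS}(J)$ be the residual sum of squares of the least squares fit on the regressors in $J$. Fix a block size $r$ and a penalty weight $w$, and put $\omega=w\log p/n$. Starting from $J=\emptyset$, repeat the following.

**(D)** If some $j\in J$ satisfies $\mathrm{RSS}(J\setminus j)\le(1+\omega)\mathrm{RSS}(J)$, delete one such $j$.

**(A)** Otherwise, minimize $\mathrm{RSS}(J\cup T)$ over $|T|\le r$. If the minimum is less than $(1+\omega)^{-(r+1)}\mathrm{RSS}(J)$, add a minimizer $T$ to $J$. If not, stop.

Let $\hat J$ be the final set and $\hat y$ its least squares predictor. This is Efroymson's scheme [5], with blocks in the forward step. The criterion

$$\mathrm{HDIC}(J)=\mathrm{RSS}(J)(1+\omega)^{|J|} \tag{2.1}$$

agrees to first order in $\omega$ with the high-dimensional information criterion of [7]. A deletion does not increase it, and an addition divides it by more than $1+\omega$. Hence the procedure terminates. It does not use $\sigma$, $s$ or $\delta$.

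### 2.2. Innovations

Regard $x_1,\dots,x_p$ as vectors in an inner product space, any $K$ of which are linearly independent. They may be random variables or columns of a design matrix. Let $X(J)$ be the span of $\{x_j:j\in J\}$, and let $P_J$ be the orthogonal projection onto it. For $j\in J$ with $|J|\le K$, define the residual variance and the *innovation*

$$v_j(J)=\|(I-P_{J\setminus j})x_j\|^2,\qquad e_j^J=(I-P_{J\setminus j})x_j\big/\sqrt{v_j(J)} .$$

Then $\rho_{ij}(J)=-\langle e_i^J,e_j^J\rangle$, and $P_J-P_{J\setminus j}$ is the projection onto $e_j^J$. The coefficient of $x_j$ in the regression of $x_i$ on $J\setminus i$ equals $\rho_{ij}(J)\{v_i(J)/v_j(J)\}^{1/2}$. This shows that (1.2) implies (1.3).

If $j\in N\subseteq J$, then $P_Ne_j^J$ lies in $X(N)$, is orthogonal to $X(N\setminus j)$, and has inner product $\sqrt{v_j(J)}$ with $x_j$. Therefore

$$P_Ne_j^J=\{v_j(J)/v_j(N)\}^{1/2}\,e_j^N. \tag{2.2}$$

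In particular, for distinct $i,j\in J$ and $\rho=\rho_{ij}(J)$,

$$e_i^J=\sqrt{1-\rho^2}\;e_i^{J\setminus j}-\rho\,e_j^J,\qquad v_i(J)=(1-\rho^2)\,v_i(J\setminus j). \tag{2.3}$$

Under (1.3), the Gram matrix of $\{e_j^J:j\in J\}$ has absolute row sums at most $L=1+M$. Hence, for every vector $u$,

$$\sum_{j\in J}\langle u,e_j^J\rangle^2\le L\|P_Ju\|^2. \tag{2.4}$$

An equivalent form of (2.4) is

$$\sum_{j\in J}c_j^2\,v_j(J)\le L\Big\|\sum_{j\in J}c_jx_j\Big\|^2\qquad\text{for all }(c_j). \tag{2.5}$$

## 3. An inequality for the gain of small blocks

For a vector $y$, let $G(S\mid J)=\|(P_{J\cup S}-P_J)y\|^2$. This is the reduction in squared error obtained by adding $S$ to $J$.

**THEOREM 3.1.** *Assume (1.3). Let $r>M$ be an integer and let $0<\delta\le1$. There is a constant $A$, depending only on $M$ and $\delta$, such that*

$$G(S\mid J)\le A\,|S|^{1+\delta}\max_{T\subseteq S,\ |T|\le r}G(T\mid J) \tag{3.1}$$

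*for every vector $y$ and all disjoint $J,S$ with $|J\cup S|\le K$.*

Orthonormal regressors show that the exponent cannot be smaller than 1. Inequality (3.1) is a block analog of a lower bound on the submodularity ratio of Das and Kempe [2], who bound that ratio by a sparse eigenvalue.

It suffices to treat $J=\emptyset$. Indeed, the vectors $(I-P_J)x_j$, $j\in S$, have innovations $e_j^{J\cup N}$ for $N\subseteq S$, and so inherit (1.3). With $S$ and $y$ fixed, define for real $m\ge0$

$$\phi(m)=\max_{N\subseteq S,\,|N|\le m}\|P_Ny\|^2,\qquad b(m)=\max_{j\in N\subseteq S,\,|N|\le m}|\langle y,e_j^N\rangle|,$$

where an empty maximum is 0. We use three relations between these functions. The first is the direct argument mentioned in Section 1.

**LEMMA 3.1.** *For integers $m>L$, $\ \phi(m)\le(1-L/m)^{-1}\phi(m-1)$.*

PROOF. If $|N|=m$, then by (2.4) some $j\in N$ has $\langle y,e_j^N\rangle^2\le(L/m)\|P_Ny\|^2$. Deleting this $j$ gives $\|P_{N\setminus j}y\|^2\ge(1-L/m)\|P_Ny\|^2$. $\square$

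Inequality (2.4) controls a typical innovation. The $\ell_1$ bound controls all of them.

**LEMMA 3.2.** *If $\phi(m)\le Dm^{1+\delta}$ for all $m$, then $b(m)\le C_1\sqrt D\,m^{\delta/2}$ for all $m$, where $C_1=1+6M\sqrt L/\delta$.*

PROOF. Let $a\in N\subseteq S$ with $|N|=i\ge2$. By Hölder's inequality, (1.3) and (2.4),

$$\sum_{j\in N\setminus a}|\rho_{aj}(N)\langle y,e_j^N\rangle|^{2/3}\le M^{2/3}\{L\phi(i)\}^{1/3}.$$

Choose $j$ with the smallest summand. By (2.3),

$$|\langle y,e_a^N\rangle|\le|\langle y,e_a^{N\setminus j}\rangle|+M\sqrt{L\phi(i)}\,(i-1)^{-3/2}.$$

The last term is at most $2^{3/2}M\sqrt{LD}\,i^{\delta/2-1}$. Repeat until only $a$ remains. The result follows from $b(1)\le\sqrt D$ and $\sum_{2\le i\le m}i^{\delta/2-1}\le(2/\delta)m^{\delta/2}$. $\square$

The third relation is the central one.

**PROPOSITION 3.1.** *For $0<\theta<1/2$ and $0<\eta<1$, there is $k_0=k_0(M,\theta,\eta)$ such that every integer $k\ge k_0$ satisfies*

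$$\phi(k)\le\phi(\theta k)+\sqrt2\,k\,b(k)\,b(2\theta k)+\eta\,k\,b(k)^2. \tag{3.2}$$

Adding variables one at a time gives $\phi(k)\le k\,b(k)^2$. The proposition replaces one factor $b(k)$ by $b(2\theta k)$, with a constant that does not depend on $\theta$. Appendix A proves it by expanding $y$ in two nearly biorthogonal systems. One approximates innovations in small models, and the other approximates innovations in nearly full models.

PROOF OF THEOREM 3.1. We may take $r=\lfloor M\rfloor+1$ and $S\neq\emptyset$. Choose $\theta$ and $\eta$, depending only on $M$ and $\delta$, so that

$$\theta+\sqrt2\,C_1^2(2\theta)^{\delta/2}+\eta C_1^2<1. \tag{3.3}$$

Let $D=\max_{1\le m\le|S|}\phi(m)/m^{1+\delta}$, attained at the integer $k$. We may assume $D>0$. If $k\ge k_0$, then (3.2) and Lemma 3.2 give

$$Dk^{1+\delta}=\phi(k)\le Dk^{1+\delta}\{\theta+\sqrt2\,C_1^2(2\theta)^{\delta/2}+\eta C_1^2\},$$

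which contradicts (3.3). Thus $k<k_0$. Since $r+1>L$, Lemma 3.1 yields

$$D\le\phi(k)\le A\phi(r),\qquad A=\prod_{r<m\le k_0}(1-L/m)^{-1}.$$

Hence $\phi(|S|)\le D|S|^{1+\delta}\le A|S|^{1+\delta}\phi(r)$. $\square$

Sample partial correlations need not satisfy (1.3) with a comparable constant. The following observation avoids this difficulty.

**LEMMA 3.3.** *Suppose that two systems of vectors have Gram matrices satisfying $a\boldsymbol\Sigma_0(J)\preceq\boldsymbol\Sigma_1(J)\preceq a\kappa\boldsymbol\Sigma_0(J)$ for all $|J|\le K$, where $a>0$. If the first system satisfies (2.5) and (3.1), then so does the second, with constants $\kappa L$ and $\kappa A$.*

PROOF. Schur complements are obtained by partial minimization of quadratic forms, so they obey the same two-sided comparison. This applies in particular to $v_j(J)$, which proves the claim for (2.5).

Next, $G(T\mid J)=\mathbf f_T^\top\boldsymbol\Sigma(T\mid J)^{-1}\mathbf f_T$, where $\boldsymbol\Sigma(T\mid J)$ is the Schur complement and $f_j=\langle y,(I-P_J)x_j\rangle$. As $y$ varies, $\mathbf f$ ranges over $\mathbb R^S$. Thus (3.1) is an inequality between these quadratic forms, and the comparison changes its constant by at most the factor $\kappa$. $\square$

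## 4. An oracle inequality and consistent model selection

Let $p\ge3$, and let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf x$. We assume the following.

**(C1)** The $(\mathbf x_t,\varepsilon_t)$ are i.i.d. with mean zero, $\varepsilon_t$ is independent of $\mathbf x_t$, and $\sigma^2>0$. For some $\nu$, the bound $E\exp\{u^2/(\nu^2Eu^2)\}\le2$ holds for $u=\varepsilon_t$ and for every nondegenerate linear combination $u$ of the regressors.

**(C2)** There are $\kappa\ge1$ and a covariance matrix $\boldsymbol\Sigma_0$ such that $0\prec\boldsymbol\Sigma_0(J)\preceq\boldsymbol\Sigma(J)\preceq\kappa\boldsymbol\Sigma_0(J)$ for $|J|\le n/\log p$. The partial correlations of $\boldsymbol\Sigma_0$ satisfy (1.3) on these sets.

The case $\kappa=1$ of (C2) is (1.3) itself. Condition (C1) holds with an absolute $\nu$ for all Gaussian models. It is stronger than the tail conditions of [7].

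For a set $S$, let $a_S=\min_{(c_j)}E\{y(\mathbf x)-\sum_{j\in S}c_jx_j\}^2$ be its squared bias.

**THEOREM 4.1.** *Assume (C1) and (C2), and let $r>M$. There is $w_0=w_0(M,\kappa,\nu)$, and for each $0<\delta\le1$ there are positive $c,C$ depending only on $(M,r,\kappa,\nu,\delta)$, with the following property. Let $w\ge w_0$, and let $S$ be a nonrandom set of size $s\ge1$ such that*

$$a_S\le\sigma^2,\qquad s^{1+\delta}\le\frac{cn}{w\log p}. \tag{4.1}$$

*Then, with probability at least $1-4p^{-3}$,*

$$\mathrm{CPE}\le C\Big(a_S+\frac{w\,\sigma^2s^{1+\delta}\log p}{n}\Big), \tag{4.2}$$

*and the procedure makes at most $2\omega^{-1}\log(3Ey_1^2/\sigma^2)$ additions.*

Each addition examines $O(p^r)$ models, and there are at most $r$ times as many deletions as additions. For fixed $r$, the work is therefore polynomial in $n$, $p$ and $\log(Ey_1^2/\sigma^2)$.

For model selection, let $S=\{j:\beta_j\ne0\}$. The size of a coefficient says little when its regressor is nearly duplicated. We therefore measure signal strength by the smallest unique contribution,

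$$\Delta=\min\{\beta_j^2\,v_j(U):\ j\in S\subseteq U,\ |U|\le n/\log p\},$$

where $v_j(U)$ is the population residual variance.

**THEOREM 4.2.** *In the setting of Theorem 4.1, let $S=\{j:\beta_j\neq0\}$ satisfy (4.1). There is $C'$, depending only on $(M,r,\kappa,\nu,\delta)$, such that*

$$\Delta\ge C'w\,\sigma^2s^{\delta}\log p/n\quad\text{implies}\quad P(\hat J=S)\ge1-4p^{-3}. \tag{4.3}$$

For example, fix $M,r,\kappa,\nu$, let $n,p\to\infty$, and take $w=\log n$. If $s\log p\le n^{1-\xi}$ and $\Delta\ge\sigma^2n^{\xi-1}\log p$ for some $\xi>0$, then $P(\hat J=S)\to1$.

Independent standard Gaussian regressors satisfy (C2). Even for them, the minimax prediction error is at least of order $\sigma^2s\log(p/s)/n$ [16], and exact selection requires $\Delta$ of order at least $\sigma^2\log(p-s)/n$ [18]. So for constant $w$, and $s$ below a fixed power of $p$ smaller than one, both theorems are optimal over our class up to the factor $s^\delta$.

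The proofs follow the usual plan for forward–backward selection [19]. Theorem 3.1 replaces the eigenvalue bound in the forward step, and the next lemma replaces it in the backward step. In the rest of this section, projections and innovations refer to the sample columns in $\mathbb R^n$. We write $\mathbf Y=\boldsymbol\mu+\boldsymbol\varepsilon$, where $\mu_t=y(\mathbf x_t)$.

**LEMMA 4.1.** *Let $U=J\cup S$, $m=|S\setminus J|$ and $q=|J\setminus S|$. Suppose that the columns in $U$ are linearly independent and satisfy (2.5) with constant $\hat L$. If $\mathrm{RSS}(J\setminus j)-\mathrm{RSS}(J)\ge\lambda\geq 0$ for all $j\in J\setminus S$, then*

$$\lambda q\le\hat L\{\lambda m+\|P_J\mathbf Y-P_S\mathbf Y\|^2\}.$$

PROOF. Let $\hat\beta_j$ be the coefficients of $P_J\mathbf Y$. For $j\in J\setminus S$ we have $\hat\beta_j^2v_j(J)\ge\lambda$, and $\hat\beta_j$ is also the coefficient of $x_j$ in $P_J\mathbf Y-P_S\mathbf Y$. By (2.5),

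$$\lambda\sum_{j\in J\setminus S}v_j(U)/v_j(J)\le\hat L\|P_J\mathbf Y-P_S\mathbf Y\|^2.$$

By (2.2), $1-v_j(U)/v_j(J)=\|(P_U-P_J)e_j^U\|^2$. Apply (2.4) to each vector of an orthonormal basis of the $m$-dimensional range of $P_U-P_J$. This shows that these quantities add up to at most $\hat Lm$. The sum on the left is thus at least $q-\hat Lm$. $\square$

PROOF OF THEOREM 4.1. Appendix B provides constants $c_0\le1$ and $C_0$, depending only on $\nu$, for which the following two statements hold with probability at least $1-4p^{-3}$ when $c$ is small. First, with $K=\lfloor c_0n/\log p\rfloor$,

$$\tfrac12Eu^2\le n^{-1}\sum_{t}u_t^2\le\tfrac32Eu^2 \tag{4.4}$$

for all $|J|\le K$ and all $u$ in the span of $\{x_j:j\in J\}$, $y(\mathbf x)$ and $\varepsilon$. Second, for all $J$,

$$\|(P_{J\cup S}-P_{J\cap S})\boldsymbol\varepsilon\|^2\le C_0\sigma^2|J\triangle S|\log p. \tag{4.5}$$

We work on this event. By Theorem 3.1 and Lemma 3.3, the sample columns satisfy (2.5) and (3.1) on sets of size at most $K$, with constants $\hat L=3\kappa L$ and $\hat A=3\kappa A$. Moreover, (4.4) gives

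$$\mathrm{RSS}(J)\ge\tfrac12n\sigma^2\ \ (|J|\le K),\qquad \mathrm{RSS}(S)\le3n\sigma^2,\qquad B_S:=\|(I-P_S)\boldsymbol\mu\|^2\le\tfrac32na_S. \tag{4.6}$$

*Size of the models visited.* Consider a set $J$ at which no deletion is possible and for which $U=J\cup S$ has size at most $K$. Define $m$ and $q$ as in Lemma 4.1, and put

$$\lambda=\omega\,\mathrm{RSS}(J),\qquad g=\|(P_U-P_J)\mathbf Y\|^2.$$

Then $\lambda\ge\frac12w\sigma^2\log p$. Applying (4.5) to the set $U$ gives

$$\|P_J\mathbf Y-P_S\mathbf Y\|^2\le2g+2\|(P_U-P_S)\mathbf Y\|^2\le2g+4B_S+4C_0\sigma^2q\log p. \tag{4.7}$$

If $w_0\ge16\hat LC_0$, Lemma 4.1 and (4.7) yield

$$\lambda q\le2\hat L\lambda m+4\hat Lg+8\hat LB_S. \tag{4.8}$$

Now $g\le\mathrm{RSS}(J)=\lambda/\omega$, and $B_S\le3\lambda/\omega$ by (4.1) and (4.6). Therefore

$$|U|=s+q\le(1+2\hat L)s+28\hat L/\omega\le K-r,$$

provided that $w_0$ is large and $c$ is small. Additions occur only at sets where no deletion is possible. By induction, every set $J$ visited satisfies $|J\cup S|\le K$.

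Along the path, HDIC starts at no more than $\frac32nEy_1^2$ and stays at least $\frac12n\sigma^2$. Since $\log(1+\omega)\ge\omega/2$ for $\omega\le1$, the bound on the number of additions follows.

*The final model.* Take $J=\hat J$. The stopping rule shows that adding any block of at most $r$ variables reduces RSS by at most $(r+1)\lambda$. By (3.1),

$$g\le(r+1)\hat A\,m^{1+\delta}\lambda. \tag{4.9}$$

If $c$ is small, (4.1) and (4.9) imply $g\le\mathrm{RSS}(J)/2$. Since $\mathrm{RSS}(J)=\mathrm{RSS}(U)+g\le\mathrm{RSS}(S)+g$, we get $\mathrm{RSS}(J)\le6n\sigma^2$. Hence

$$\tfrac12w\sigma^2\log p\le\lambda\le6w\sigma^2\log p. \tag{4.10}$$

Relations (4.7)–(4.10) bound $\|P_J\mathbf Y-P_S\mathbf Y\|^2$ by a constant multiple of $B_S+w\sigma^2s^{1+\delta}\log p$. Also, by (4.5) applied to the empty set,

$$\|P_S\mathbf Y-\boldsymbol\mu\|^2=B_S+\|P_S\boldsymbol\varepsilon\|^2\le B_S+C_0\sigma^2s\log p.$$

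Finally, $\mathrm{CPE}\le2n^{-1}\|P_J\mathbf Y-\boldsymbol\mu\|^2$ by (4.4). Together with (4.6), this proves (4.2). $\square$

PROOF OF THEOREM 4.2. Keep the same event and notation, with $J=\hat J$. Now $B_S=0$, so (4.8) and (4.9) give $q\le C_2m^{1+\delta}$ for a constant $C_2$. It therefore suffices to show that $m=0$.

The vector $(I-P_J)\boldsymbol\mu$ lies in $X(U)$ and has coefficient $\beta_j$ on $x_j$ for each $j\in S\setminus J$. By (2.5) and (4.4),

$$\|(I-P_J)\boldsymbol\mu\|^2\ge mn\Delta/(2\hat L).$$

This vector also equals $(P_U-P_J)(\mathbf Y-\boldsymbol\varepsilon)$. By (4.5), (4.9) and (4.10), its squared norm is at most

$$2g+2C_0\sigma^2(m+q)\log p\le C_3w\sigma^2m^{1+\delta}\log p$$

for a constant $C_3$. If $1\le m\le s$ and $C'>2\hat LC_3$, these two bounds contradict the assumption in (4.3). $\square$

## 5. Examples and discussion

**Example 1.** Let the regressors form a nondegenerate Gaussian Markov chain. Every subset is again a Markov chain, so $e_i^J$ is correlated only with the innovations of its two neighbors in $J$. Those two innovations are orthogonal to each other. Bessel's inequality gives (1.3) with $M=\sqrt2$, so $r=2$ suffices. Partial sums of a stationary sequence whose spectral density is bounded above and away from zero satisfy (C2), by comparison with a random walk.

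For the equi-correlated regressors used as a benchmark in [7], with correlation $0\le\varrho<1$, every partial correlation equals $\varrho/\{1+(|J|-2)\varrho\}$. Thus (1.3) holds with $M=1$, uniformly in $\varrho$.

**Example 2.** Fix an integer $d\geq1$, and let $x_j=\int_0^{t_j}(t_j-u)^{d-1}\,dW(u)$. Here $W$ is Brownian motion and the $t_j>0$ are arbitrary distinct sites. For $d\ge2$, both parts of (1.2) fail as the sites become dense. Nevertheless, (1.3) holds with $M$ depending only on $d$.

To see this, order the sites in $J$ and prepend $d$ knots at 0. The consecutive divided differences of order $d$ are stochastic integrals of B-splines. After rescaling, they form a vector $\mathbf Q\mathbf x_J$, where $\mathbf Q$ is invertible and has at most $d+1$ nonzero entries in each row and column. Its covariance matrix $\mathbf R$ is banded. By the $L_2$ stability of B-splines [4, Chapter 5], the scaling can be chosen so that the eigenvalues of $\mathbf R$ lie in $[c_d,1]$, with $c_d>0$ independent of the knots. The entries of $\mathbf R^{-1}$ then decay geometrically away from the diagonal [3], so its absolute row sums are at most some $C_d$.

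Now $\boldsymbol\Sigma(J)^{-1}=\mathbf Q^\top\mathbf R^{-1}\mathbf Q$, and its $i$th diagonal entry is at least the squared norm of column $i$ of $\mathbf Q$. Hence $|\rho_{ij}(J)|$ is at most the sum of $|(\mathbf R^{-1})_{ab}|$ over pairs with $Q_{ai}Q_{bj}\ne0$. Summing over $j$ gives $M\le(d+1)^2C_d$.

**Example 3.** The restriction $r>M$ cannot be relaxed. Take $r+1$ regressors with covariance matrix $\mathbf I-(1-t)\mathbf 1\mathbf 1^\top/(r+1)$, where $0<t<1$. They satisfy (1.3) with $M=r$. Their standardized sum $y$ has covariance $\{t/(r+1)\}^{1/2}$ with each of them. Any $r$ of them have smallest eigenvalue at least $1/(r+1)$. Thus every block of at most $r$ regressors has gain at most $rt$, while the full set has gain 1. Letting $t\to0$ rules out (3.1).

**Example 4.** The spectral bound (2.4) cannot replace (1.3). Let $s$ regressors have the precision matrix with quadratic form

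$$\sum_{i=1}^{s+1}(f_i-f_{i-1})^2+\frac{12}{s+1}\Big(\sum_{i=1}^sf_i\Big)^2,\qquad f_0=f_{s+1}=0.$$

Let $J=\{i_1<\dots<i_m\}$, put $i_0=0$ and $i_{m+1}=s+1$, and set $\ell_a=i_a-i_{a-1}$. The precision form of $J$ is obtained by minimizing over the other coordinates. Write $f$ as its linear interpolant plus a remainder vanishing at the $i_a$. The sum of squared differences splits accordingly, and a remainder with sum $z$ has minimal cost $12z^2/\sum_a(\ell_a^3-\ell_a)$. Minimizing over $z$ gives

$$\mathbf f_J^\top\boldsymbol\Sigma(J)^{-1}\mathbf f_J=\sum_{a=1}^{m+1}\frac{(f_{i_a}-f_{i_{a-1}})^2}{\ell_a}+\frac{12}{\sum_a\ell_a^3}\Big(\sum_{a=1}^m\frac{\ell_a+\ell_{a+1}}2f_{i_a}\Big)^2. \tag{5.1}$$

Put $d_a=\ell_a^{-1}+\ell_{a+1}^{-1}$, which is at most the corresponding diagonal entry of $\boldsymbol\Sigma(J)^{-1}$. The first term of (5.1) is at most $2\sum d_af_{i_a}^2$. Since $(\ell_a+\ell_{a+1})^2/d_a\le\ell_a^3+\ell_{a+1}^3$, the Cauchy–Schwarz inequality bounds the second by $6\sum d_af_{i_a}^2$. So (2.4) holds for every $J$, with $L=8$.

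Choose $y$ with $\langle y,x_i\rangle=f_i=\min(i,s+1-i)$. By (5.1), the full set has gain at least $\frac34s^2(s+1)$. For $|J|\le r$, we have $\sum\ell_a^3\ge(s+1)^3/(r+1)^2$, and the sum in parentheses is at most $(s+1)^2/4$. The gain of $J$ is therefore at most $(r+1)^2(s+1)$. Under (2.4) alone, the exponent in (3.1) would have to be at least 2, for every fixed $r$.

Two limitations should be stated. First, we have not removed the factor $s^\delta$, and the constant $A$ given by the proof is far too large for numerical use. Second, the $\ell_1$ half of (1.2) does not by itself imply (1.3), since it allows one regressor to have arbitrarily many independently perturbed copies. Whether (3.1) holds under that half alone, for every $M_0$, is not settled here.

## APPENDIX A: PROOF OF PROPOSITION 3.1

The proof eliminates variables in diagonally dominant layers, a device taken from Kyng et al. [12]. It also replaces conditioning sets by small subsets, as in Vecchia's approximation [15]. Two lemmas prepare the construction. All index sets are subsets of $S$, and $m_0=\lceil2M^2\rceil+2$.

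**LEMMA A.1.** *If $a\in U$, there is a set $N$ with $a\in N\subseteq U$, $|N|\le m_0$ and $v_a(N)\le2v_a(U)$.*

PROOF. If the current set contains $m\ge m_0$ indices other than $a$, one of them has absolute partial correlation at most $M/m$ with $a$. Delete it and repeat. By (2.3), the final set $N$ satisfies

$$v_a(U)/v_a(N)\ge\prod_{m\ge m_0}(1-M^2/m^2)\ge1-M^2/(m_0-1)\ge1/2.\qquad\square$$

**LEMMA A.2.** *For any sets $N,U$ and any unit vector $u\in X(N)$, $\ \sum_{i\in U}|\langle u,e_i^U\rangle|\le L|N|$.*

PROOF. Each $i\in U\cap N$ contributes at most 1. Enumerate $N\setminus U$ as $j_1,j_2,\dots$, and let $U^{(h)}=U\cup\{j_1,\dots,j_h\}$. For $i\in U\setminus N$, the unit vectors $u$ and $e_i^{U\cup N}$ are orthogonal. By Bessel's inequality, (2.2) and (2.3),

$$\langle u,e_i^U\rangle^2\le1-\frac{v_i(U\cup N)}{v_i(U)}=1-\prod_h\{1-\rho_{ij_h}^2(U^{(h)})\}\le\Big(\sum_h|\rho_{ij_h}(U^{(h)})|\Big)^2.$$

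Take square roots, sum over $i$, and apply (1.3) to each $j_h$. $\square$

PROOF OF PROPOSITION 3.1. Let $V$ attain $\phi(k)$. We may assume $|V|>\theta k$. Write $b=b(k)$. Adding variables one at a time shows that

$$\|(P_{N'}-P_N)y\|^2\le|N'\setminus N|\,b^2\qquad(N\subseteq N'\subseteq V). \tag{A.1}$$

*Step 1: layers.* We construct sets $V=U_0\supset U_1\supset\cdots$, stopping as soon as $|U_l|\le\theta k$. An index $a\in A_l:=U_l\setminus U_{l+1}$ is said to have level $l$. It receives a set $N_a$, supplied by Lemma A.1 for $U=U_l$, and two unit vectors

$$u_a=e_a^{N_a},\qquad e_a=e_a^{U_l}.$$

Suppose that $U_l$ has been constructed and $|U_l|>\theta k$. Put $R=2m_0(1+L)/\theta$, and call $i\in U_l$ *light* if

$$\sum_{a\in V\setminus U_l}\big(\mathbf 1\{i\in N_a\}+|\langle u_a,e_i^{U_l}\rangle|\big)\le R. \tag{A.2}$$

By Lemma A.2, the left sides of (A.2) add up to at most $km_0(1+L)$. So at least half of $U_l$ is light.

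Choose a candidate set $N_a$ for each light $a$, and sample the light indices independently with probability $\pi=1/(2m_0+4M)$. Retain a sampled $a$ if no other sampled index lies in $N_a$, and if $\sum|\rho_{aj}(U_l)|\le1/2$ over the other sampled $j$. By Markov's inequality, a sampled index is retained with probability at least $1-\pi m_0-2\pi M=1/2$. Hence there is a set $A_l$ of light indices with $|A_l|\ge\pi|U_l|/4$ and

$$N_a\setminus a\subseteq U_{l+1},\qquad\sum_{j\in A_l\setminus a}|\rho_{aj}(U_l)|\le\tfrac12\qquad(a\in A_l). \tag{A.3}$$

There are at most $T_0=\lceil4\pi^{-1}\log(1/\theta)\rceil$ levels. Let $B$ be the final set, so that $|B|\le\theta k$. Let $\mathcal H$ be the orthogonal complement of $X(B)$ in $X(V)$. From now on, vectors and matrices are indexed by $V\setminus B$.

*Step 2: two pairs of dual bases.* For $a\in A_l$, the vector $e_a$ lies in $X(U_l)$ and is orthogonal to $X(U_{l+1})$. So vectors $e_a$ of different levels are orthogonal. By (A.3), the Gram matrix of $(e_a)$ has eigenvalues in $[1/2,3/2]$. Thus $(e_a)$ is a basis of $\mathcal H$, and its dual basis $(\zeta_a)$ has a Gram matrix with eigenvalues at most 2.

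For $a\in A_l$, the vector $(I-P_{U_{l+1}})x_a\in\mathcal H$ is orthogonal to every $e_i$ with $i\ne a$. Therefore

$$\zeta_a=c_a\,e_a^{U_{l+1}\cup a},\qquad|c_a|\le\sqrt2. \tag{A.4}$$

Define $H_{ai}=\langle u_a,e_i\rangle$. This matrix has the following properties.

- By (A.3), $H_{ai}=0$ unless $i=a$ or $i$ has a higher level than $a$.
- By (2.2) and Lemma A.1, $2^{-1/2}\le H_{aa}\le1$.
- By Lemma A.2, its absolute row sums are at most $T_0Lm_0$.
- By (A.2), its absolute column sums are at most $1+R$.

The inverse $Z=H^{-1}$ is thus given by a Neumann series with at most $T_0$ terms, and has the same triangular pattern. Consequently there is $\Lambda=\Lambda(M,\theta)$ that bounds all absolute row and column sums of $H$ and $Z$, and hence their spectral norms. We enlarge it so that $\Lambda\ge\max\{m_0,(1+R)^{T_0}\}$.

Let $\tilde u_a=(I-P_B)u_a$, and let $(\psi_a)$ be the basis of $\mathcal H$ dual to $(\tilde u_a)$. Then

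$$\tilde u_a=\sum_iH_{ai}\zeta_i,\quad\zeta_a=\sum_iZ_{ai}\tilde u_i,\quad e_i=\sum_aH_{ai}\psi_a,\quad\psi_a=\sum_iZ_{ia}e_i. \tag{A.5}$$

It follows that, for every coefficient vector $\mathbf z$,

$$\Big\|\sum_az_a\tilde u_a\Big\|\le\sqrt2\Lambda\|\mathbf z\|_2,\qquad\Big\|\sum_az_a\psi_a\Big\|\le\sqrt2\Lambda\|\mathbf z\|_2. \tag{A.6}$$

Each $\psi_a$ is orthogonal to all but a few regressors. To see this, let $W_a=\{j\in V:\langle\psi_a,x_j\rangle\ne0\}$, which is disjoint from $B$. Suppose that $j\in W_a\setminus a$. Since $\langle\psi_a,u_j\rangle=0$ and $x_j$ has a nonzero coefficient in $u_j$, some $i\in N_j\setminus j$ also lies in $W_a$. This $i$ has a higher level than $j$, so repeating the argument must lead to $a$. By (A.2), each $i\notin B$ belongs to $N_j\setminus j$ for at most $R$ indices $j$. As $\psi_a\ne0$, we conclude that

$$a\in W_a,\qquad|W_a|\le\Lambda,\qquad\text{all other members of }W_a\text{ have lower level than }a. \tag{A.7}$$

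Put $f_a=\langle y,\tilde u_a\rangle$ and $g_a=\langle y,\psi_a\rangle$. By duality, (A.4) and (A.5),

$$\|(P_V-P_B)y\|^2=\mathbf g^\top\mathbf f,\qquad|f_a|\le\sqrt2\Lambda b,\qquad|g_a|\le\Lambda b. \tag{A.8}$$

*Step 3: truncation.* Let $\gamma=\eta/(17\Lambda^5)$. For a matrix $F$, let $|F|_1$ be the sum of its absolute entries. Let $F_{>t}$ retain only the entries of absolute value greater than $t$.

We have $|H|_1+|Z|_1\le2\Lambda k$. The intervals $(\tau^3,\tau]$ with $\tau=\gamma^{3^j}$, $0\le j<\lceil2\Lambda/\gamma\rceil$, are disjoint. So for one such $\tau$, the entries of $H$ and $Z$ whose absolute values lie in $(\tau^3,\tau]$ have total absolute value at most $\gamma k$. Call these the *middle entries*. Note that $\tau\le\gamma$, and that $\tau$ is bounded below in terms of $M,\theta,\eta$. Set

$$H'=H_{>\tau^2},\qquad Z'=Z_{>\tau^2}.$$

Both matrices retain their diagonals. We claim that

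$$|I-H'Z'|_1\le6\Lambda^3\gamma k. \tag{A.9}$$

First, $|H'Z'-H_{>\tau}Z_{>\tau}|_1\le\Lambda\gamma k$, since the factors differ only in middle entries. Next,

$$I-H_{>\tau}Z_{>\tau}=(H-H_{>\tau})Z+H_{>\tau}(Z-Z_{>\tau}).$$

The left side has at most $2\Lambda^2/\tau^2$ nonzero entries in each row. On the right, the middle entries of $H-H_{>\tau}$ and $Z-Z_{>\tau}$ contribute a matrix of $|\cdot|_1$-norm at most $\Lambda\gamma k$. The remaining entries contribute at most $2\Lambda\tau^3$ in each position. Summing over the nonzero positions of the left side gives the bound $\Lambda\gamma k+4\Lambda^3\tau k$, and (A.9) follows.

For $F=H$ or $F=Z$, let $\#F'$ be the number of nonzero entries of $F'$, and let $\|\cdot\|_{\mathrm{HS}}$ denote the Hilbert–Schmidt norm. Separating the middle entries again,

$$\#F'\le\frac{\Lambda k}\tau+\frac{\gamma k}{\tau^2}\le\frac{2\Lambda\gamma k}{\tau^2},\qquad\|F-F'\|_{\mathrm{HS}}^2\le\tau^2\gamma k+\tau^3\Lambda k\le2\Lambda\gamma\tau^2k.$$

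Hence

$$(\#F')^{1/2}\,\|F-F'\|_{\mathrm{HS}}\le2\Lambda\gamma k. \tag{A.10}$$

*Step 4: the rows of $Z'$ correspond to small models.* Fix $a\in A_l$, and let $n_a\le\Lambda/\tau^2$ be the number of nonzero entries in row $a$ of $Z'$. Put

$$\zeta_a'=\sum_iZ'_{ai}\tilde u_i,\qquad N=\bigcup_{i:\,Z'_{ai}\ne0}N_i,\qquad Q=P_{B\cup N}-P_B.$$

Then $|N|\le\Lambda n_a$ and $a\in B\cup N\subseteq U_{l+1}\cup a$. Choose $k_0$ so that $\Lambda^2/\tau^2\le\theta k_0$ for every possible value of $\tau$. Then $|B\cup N|\le2\theta k$.

By (A.4) and (2.2), $Q\zeta_a$ is a multiple of $e_a^{B\cup N}$ with norm at most $\sqrt2$. Also, $\zeta_a'=Q\zeta_a-Q(\zeta_a-\zeta_a')$. Therefore

$$|(Z'\mathbf f)_a|=|\langle y,\zeta_a'\rangle|\le\sqrt2\,b(2\theta k)+s_a,\qquad s_a:=\|Qy\|\,\|\zeta_a-\zeta_a'\|. \tag{A.11}$$

By (A.1) and (A.6), $s_a$ is at most $\sqrt2\Lambda^{3/2}b\sqrt{n_a}$ times the Euclidean norm of row $a$ of $Z-Z'$. The Cauchy–Schwarz inequality and (A.10) give $\sum_as_a\le3\Lambda^3\gamma kb$.

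*Step 5: the columns of $H'$ correspond to nearly full models.* Fix $i\in A_l$, and let $n_i'$ be the number of nonzero entries in column $i$ of $H'$. Put

$$e_i'=\sum_aH'_{ai}\psi_a,\qquad W=\bigcup_{a:\,H'_{ai}\ne0}W_a,\qquad Q=P_V-P_{V\setminus W}.$$

By (A.7), $|W|\le\Lambda n_i'$ and $W\cap U_l=\{i\}$. Thus $Q$ annihilates $X(U_l\setminus i)$. It follows that $Qe_i$ is a multiple of $e_i^{(V\setminus W)\cup i}$ with norm at most 1. Since $e_i'=Qe_i'$,

$$|(H'^\top\mathbf g)_i|=|\langle y,e_i'\rangle|\le b+s_i',\qquad s_i':=\|Qy\|\,\|e_i-e_i'\|. \tag{A.12}$$

As in Step 4, (A.1), (A.6) and (A.10) give $\sum_is_i'\le3\Lambda^3\gamma kb$.

*Step 6: conclusion.* By (A.8), $|(Z'\mathbf f)_a|\le\sqrt2\Lambda^2b$ for every $a$. Combining this with (A.11) and (A.12),

$$|\mathbf g^\top H'Z'\mathbf f|\le b\sum_a|(Z'\mathbf f)_a|+\sqrt2\Lambda^2b\sum_as_a'\le\sqrt2\,k\,b\,b(2\theta k)+8\Lambda^5\gamma kb^2.$$

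By (A.8) and (A.9), $|\mathbf g^\top(I-H'Z')\mathbf f|\le9\Lambda^5\gamma kb^2$. Finally,

$$\phi(k)=\|P_By\|^2+\mathbf g^\top\mathbf f\le\phi(\theta k)+\mathbf g^\top\mathbf f.$$

Since $17\Lambda^5\gamma=\eta$, this proves (3.2). $\square$

## APPENDIX B: PROOF OF (4.4) AND (4.5)

PROOF OF (4.4). We use the following result [17, Theorem 4.6.1]. Suppose that an $n\times d$ matrix has independent, centered, isotropic rows with sub-Gaussian norm at most $\nu'$. Then, with probability at least $1-2e^{-t^2}$, its singular values lie within $C\nu'^2(\sqrt d+t)$ of $\sqrt n$, where $C$ is absolute.

Apply this to an orthonormal basis of the span in (4.4), for which (C1) allows $\nu'=\sqrt2\nu$. There is $c_1=c_1(\nu)\in(0,1]$ such that, if $|J|+2\le c_1n$, then (4.4) fails for that $J$ with probability at most $2e^{-c_1n}$. Take $c_0=c_1/4$. It suffices to consider the at most $p^K$ sets of size $\min(K,p)$. By (4.1), $n/\log p$ is as large as needed when $c$ is small. The total failure probability is then at most $2e^{-c_1n/2}\le2p^{-3}$. $\square$

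PROOF OF (4.5). By (C1), $E\exp(\mathbf a^\top\boldsymbol\varepsilon)\le\exp(\bar\sigma^2\|\mathbf a\|^2/2)$ for all $\mathbf a$, where $\bar\sigma$ is an absolute multiple of $\nu\sigma$. For a fixed projection $\Pi$ of rank at most $d$, the inequality of [6] states that

$$P\{\|\Pi\boldsymbol\varepsilon\|^2>\bar\sigma^2(d+2\sqrt{dt}+2t)\}\le e^{-t}.$$

This is the sub-Gaussian form of the chi-squared bound of [13]. Condition on the design and take $t=4d\log p$. There are at most $p^d$ sets $J$ with $|J\triangle S|=d$, and for each of them $P_{J\cup S}-P_{J\cap S}$ has rank at most $d$. A union bound of the kind used for best subset selection [14] shows that (4.5) fails with probability at most $\sum_{d\ge1}p^{-3d}\le2p^{-3}$. $\square$
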